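# How many responses must be validated? Sharp exponents for root-$n$ and oracle estimation with misclassified responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable selection with misclassified binary responses is known to have the oracle property when a fixed fraction of the $n$ subjects is validated. We determine how small the validation size $m$ can be. We consider a fixed number $p$ of continuous covariates, with a density bounded above and below on a cube. The misclassification probabilities are $\alpha$-Hölder, are at most $1/4$, and may vanish. If the response is error-free on an unknown region of probability at least $\rho\in(0,1/2)$, the minimax rate for estimating the coefficients is $n^{-1/2}+m^{-(2\alpha+p)/(2\alpha+2p)}$. Without assuming such a region, and with active coefficients bounded away from zero, the oracle property with the efficient covariance can hold uniformly when $m\ge n^{\tau+\eta}$ and cannot when $m\le n^{\tau-\eta}$, for every $\eta>0$. Here $\tau=(\alpha+p)/(2\alpha+p)$ for $\alpha\le2$. For $\alpha>2$, it equals $(2\alpha+p-2)/(3\alpha+p-2)$ if $p\ge2$ and $3/5$ if $p=1$. The proof uses a covering inequality for sublevel sets of nonnegative smooth functions.

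## 1 Introduction

Accurate responses are often expensive, so many studies record a surrogate for every subject and verify only a subsample. Pepe (1992) proposed estimating the error mechanism from that subsample and inserting the estimate into the likelihood. Guo, Yi and Wang (2026) combined kernel estimates of the misclassification probabilities with penalization. They proved root-$n$ consistency and an oracle property in the sense of Fan and Li (2001). Their theory requires the validation ratio to have a positive limit, and their bandwidth conditions require smoothness greater than the number of continuous covariates.

For a fixed ratio, the best covariance among regular estimators is known. Robins, Rotnitzky and Zhao (1994) developed the general theory, and Chen and Breslow (2004) and Yu and Nan (2006) gave the efficient score for surrogate outcomes. Kallus and Mao (2020) studied efficient estimation of treatment effects when the ratio tends to zero. To our knowledge, it has not been determined how fast the ratio may decrease when the surrogate is nearly perfect on an unknown part of the covariate space. In that case the unvalidated subjects can change the rate of convergence, provided the validated subjects reveal where the surrogate can be trusted.

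We answer this question for a fixed number of continuous covariates and Hölder misclassification probabilities, under the conditions of Section 2. When there is an error-free region of probability at least $\rho<1/2$, we find the exact minimax rate. Over the whole Hölder class, we find the critical exponent of the validation size for the oracle property with the efficient covariance. The latter exponent changes form at smoothness two, and for $p\ge2$ it is never below $2/3$.

Several related phenomena are known. Robins and Ritov (1997) emphasized the gap between pointwise and uniform efficiency. Patschkowski and Rohde (2016) obtained faster rates for density estimation near zeros, and Ray and Schmidt-Hieber (2017) explained the special role of smoothness two for nonnegative functions. For $p=1$, the exponent of $m$ in our first theorem also occurs in a different problem, the estimation of a boundary integral (Korostelev and Tsybakov, 1993; Reiß and Selk, 2017). Our first lower bound adapts the independent-block prior used there. Compton and Schramm (2026) studied regression with unknown variances that have no smoothness structure.

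Section 2 sets out the model. Section 3 treats root-$n$ estimation, and Section 4 treats the oracle property. Section 5 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2 Notation and model setup

Let $Y$ be a binary response, $Y^*$ its binary surrogate, and $Z\in I=[0,1]^p$ the covariates. Write $X=(1,Z^{\mathrm T})^{\mathrm T}$ and $x=(1,z^{\mathrm T})^{\mathrm T}$. Assume
$$\mu(z)=P(Y=1\mid Z=z)=F(x^{\mathrm T}\beta),\qquad \beta=(\beta_0,\dots,\beta_p)^{\mathrm T}\in\mathcal B=[-B,B]^{p+1}.$$
The known inverse link $F:\mathbb R\to(0,1)$ is infinitely differentiable with $F'>0$. Define
$$\gamma_{01}(z)=P(Y^*=1\mid Y=0,Z=z),\qquad \gamma_{10}(z)=P(Y^*=0\mid Y=1,Z=z),\qquad e=\gamma_{01}+\gamma_{10}.$$

Fix $\alpha,L>0$ and put $k=\lceil\alpha\rceil-1$. A function has $C^\alpha$ norm at most $L$ if its partial derivatives of orders $0,\dots,k$ are bounded by $L$ and those of order $k$ are $(\alpha-k)$-Hölder with constant $L$. Let $\mathcal H$ contain the functions $\mathbb R^p\to[0,1/4]$ of norm at most $L$. The model $\mathcal P$ consists of the laws for which $\beta\in\mathcal B$, $\gamma_{01},\gamma_{10}\in\mathcal H$, and $Z$ has a density between $1/K$ and $K$, for a fixed $K\ge1$.

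We observe $(Z_i,Y_i^*)$ for $n$ independent subjects. We also observe $Y_i$ in a validation subsample $\mathcal V$ of size $m$, chosen independently of the data. Throughout, $m=m_n\to\infty$, and $\delta=m/n$ may tend to zero.

Let $\mu^*(z)=P(Y^*=1\mid Z=z)$ and $q(y^*,z)=P(Y=1\mid Y^*=y^*,Z=z)$. Then
$$1-q(1,\cdot)=\frac{\gamma_{01}(1-\mu)}{\mu^*},\qquad q(0,\cdot)=\frac{\gamma_{10}\mu}{1-\mu^*}.\tag{1}$$
The variance left unexplained by the surrogate is
$$s(z)=E\{(Y-q)^2\mid Z=z\}=\mu(1-\mu)\left\{\frac{\gamma_{01}(1-\gamma_{10})}{\mu^*}+\frac{\gamma_{10}(1-\gamma_{01})}{1-\mu^*}\right\}.\tag{2}$$
Both $s$ and $P(Y\ne Y^*\mid Z=z)$ are of the same order as $e$.

Let $S=\{0\}\cup\{j:\beta_j\ne0\}$ and $D(z)=F'(x^{\mathrm T}\beta)x_S$. Define
$$v=\delta\mu(1-\mu)+(1-\delta)s\asymp e+\delta,\qquad M=E(DD^{\mathrm T}/v),\qquad J=mM.\tag{3}$$
For fixed $\delta$, $J^{-1}$ is the semiparametric covariance bound when $S$ is known (Chen and Breslow, 2004). For general $\delta$ we use it as a benchmark. It is the sandwich covariance of the augmented estimating equation of an oracle who knows $S$, $q$ and $v$.

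Constants $c,C>0$ may change between lines. They depend only on fixed quantities, and not on $n$, $m$ or the law. A limit holds *uniformly* over a class if it holds along every sequence of laws in that class. We write $|\cdot|$ for the Euclidean norm or Lebesgue measure, and $\Psi$ for an antiderivative of $F$.

## 3 Root-$n$ estimation with an error-free region

Over all of $\mathcal P$, no estimator improves on the rate $m^{-1/2}$; see Appendix A1. We therefore first consider
$$\mathcal P_\rho=\{P\in\mathcal P:P(e(Z)=0)\ge\rho\}.$$
The location and shape of the error-free region are unknown.

### 3.1 Screening estimator

Partition $I$ into cubes of side $h=1/\lceil m^{1/(\alpha+p)}\rceil$, and take $\mathcal V_1\subset\mathcal V$ of size $m_1=\lfloor m/2\rfloor$. Let $\hat A$ be the union of the cubes in which no subject of $\mathcal V_1$ is misclassified. Define $\check\beta$ as a minimizer over $\beta'\in\mathcal B$ of the convex function
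$$\frac1{n-m_1}\sum_{i\notin\mathcal V_1}1_{\hat A}(Z_i)\{\Psi(X_i^{\mathrm T}\beta')-Y_i^*X_i^{\mathrm T}\beta'\}-\frac1{m-m_1}\sum_{i\in\mathcal V\setminus\mathcal V_1}1_{\hat A}(Z_i)(Y_i-Y_i^*)X_i^{\mathrm T}\beta'.\tag{4}$$
The second sum corrects for the errors that screening misses.

### 3.2 Minimax rate

Let $\mathbf e_0,\dots,\mathbf e_p$ be the coordinate vectors, and put
$$r_n=n^{-1/2}+m^{-(2\alpha+p)/(2\alpha+2p)}.$$

**Theorem 1.** *Let $0<\rho<1/2$.*

*(i) Uniformly over $\mathcal P_\rho$, $|\check\beta-\beta|=O_p(r_n)$.*

*(ii) There is $c>0$ such that the following holds for each $j\in\{0,\dots,p\}$ and all large $n$. For every test of $\beta=0$ against $\beta=cr_n(\mathbf e_0+\mathbf e_j)$, the sum of the two maximal error probabilities over $\mathcal P_\rho$ is at least $1/2$. This remains true when $Z$ is known to be uniform.*

**Remark 1.** Uniform root-$n$ consistency over $\mathcal P_\rho$ is therefore possible if and only if $m$ is at least of order $n^{(\alpha+p)/(2\alpha+p)}$. The rate $r_n$ also governs selection. Thresholding $\check\beta$ recovers $S$ when the active slopes are much larger than $r_n$, whereas no procedure can do so uniformly when they may equal $cr_n$.

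**Remark 2.** With the SCAD penalty, the limiting covariance in Theorem 4 of Guo, Yi and Wang (2026) is, in their notation,
$$I_{11}^{-1}\{I_{11}+(1-\delta)^2\delta^{-1}\Sigma_{\rm sp}\}I_{11}^{-1}.$$
If errors occur with positive probability, then $\Sigma_{\rm sp}\neq0$ and this matrix grows like $1/\delta$. On $\mathcal P_\rho$, by contrast, $nJ^{-1}$ remains bounded.

## 4 Efficient semiparametric method

We now drop the assumption of an error-free region. Fix $b_0>0$, and let $\mathcal P^\circ$ contain the laws in $\mathcal P$ whose nonzero slopes have absolute value at least $b_0$. An estimator has the *uniform oracle property* if, uniformly over $\mathcal P^\circ$,
$$P(\hat\beta_j=0\text{ exactly for }j\notin S,\ \hat\beta_j\neq0\text{ for }j\in S\setminus\{0\})\to1,\qquad J^{1/2}(\hat\beta_S-\beta_S)\xrightarrow{d}N(0,\mathrm{Id}).$$

### 4.1 Construction of the estimator

Take a pilot sample $\mathcal V_0\subset\mathcal V$ of size $m_0=\lceil m/\log m\rceil$. Put $n'=n-m_0$, $m'=m-m_0$ and $\lambda=\log^2m$.

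*Selection.* Minimize $\sum_{i\in\mathcal V_0}\{\Psi(X_i^{\mathrm T}\beta')-Y_iX_i^{\mathrm T}\beta'\}$ over $\mathcal B$, and set to zero every slope of absolute value at most $m^{-1/4}$. Call the result $\tilde\beta$, and let $\hat S$ index the intercept and the retained slopes.

*Misclassification probabilities.* We use a minimum distance construction in the spirit of Yatracos (1985). Let $\mathcal A$ consist of the sets $\{z\in Q:P_1(z)\ge0,\ P_2(z)\ge0\}$, where $Q\subset I$ is an axis-parallel cube and $P_1,P_2$ are polynomials of degree at most $k$. Summing over the pilot subjects with $Y_i=0$ and $Z_i\in A$, put $O_A=\sum Y_i^*$ and $T_A(f)=\sum f(Z_i)$.

Fix a sequence in $\mathcal H$ that is dense for the supremum norm on $I$. Let $\hat\gamma_{01}$ be its first member $f$ that satisfies
$$|O_A-T_A(f)|\le\{\lambda T_A(f)\}^{1/2}+\lambda\quad\text{for all }A\in\mathcal A,\tag{5}$$
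or zero if there is none. Define $\hat\gamma_{10}$ in the same way, using $1-Y_i^*$ and the subjects with $Y_i=1$.

*Update.* Substituting these estimates in Section 2 gives $\tilde\mu$, $\tilde D$, $\hat q$ and $\hat v$. Put $\hat W=\tilde D/\hat v$ and $\hat M=n'^{-1}\sum_{i\notin\mathcal V_0}\hat W_i\tilde D_i^{\mathrm T}$. Set $\hat\beta_j=0$ for $j\notin\hat S$, and
$$\hat\beta_{\hat S}=\tilde\beta_{\hat S}+\hat M^{-1}\left\{\frac1{n'}\sum_{i\notin\mathcal V_0}\hat W_i(\hat q_i-\tilde\mu_i)+\frac1{m'}\sum_{i\in\mathcal V\setminus\mathcal V_0}\hat W_i(Y_i-\hat q_i)\right\}.\tag{6}$$
This is a Newton step for the classical efficient score. If $\hat M$ is singular, we keep $\tilde\beta$.

### 4.2 Critical validation size

Define $\tau=1/(1+\sigma)$, where
$$\sigma=\begin{cases}\alpha/(\alpha+p),&\alpha\le2,\\ \alpha/(2\alpha+p-2),&\alpha>2,\ p\ge2,\\ 2/3,&\alpha>2,\ p=1.\end{cases}$$

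**Theorem 2 (Oracle Property).** *If $m\ge n^{\tau+\eta}$ for some $\eta>0$, then estimator (6) has the uniform oracle property. Moreover, $J^{-1/2}(m\hat M)J^{-1/2}\to\mathrm{Id}$ in probability, uniformly over $\mathcal P^\circ$.*

**Theorem 3 (Lower Bound).** *Suppose that $m\le n^{\tau-\eta}$ for some $\eta>0$. For every estimator $\hat\beta_0$, there are $y>0$ and a sequence of laws in $\mathcal P$, with uniform $Z$ and all slopes zero, such that*
$$\limsup_{n\to\infty}P(J^{1/2}|\hat\beta_0-\beta_0|>y)>P(|N(0,1)|>y).$$
*In particular, no estimator has the uniform oracle property.*

**Remark 3.** Theorem 2 holds for every $\alpha>0$ and includes every fixed positive validation ratio. Theorem 3 applies even to an estimator that is told that all slopes vanish. Thus $p$ in the threshold counts inactive covariates, and successful selection does not remove their cost.

**Remark 4.** The change at $\alpha=2$ has a geometric explanation. The weight $1/(e+\delta)$ must be learned down to levels $u$ of order $\delta$. A Hölder perturbation of height $u$ has width $u^{1/\alpha}$. Where $e$ is flat, it changes the expected number of observed errors by about $mu^{1+p/\alpha}$.

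When $\alpha>2$, however, $e$ can vanish quadratically in two directions. The part of the perturbation lying in $\{e\le u\}$ then accounts for only about $mu^{2+(p-2)/\alpha}$ errors. The next result shows that no other configuration of zeros is substantially worse for our purposes.

**Proposition 1.** *Suppose that $\alpha\le2$ or $p\ge2$. Let $f:\mathbb R^p\to[0,\infty)$ have $C^\alpha$ norm at most $2L$. Let $h=2^{-i}$ for an integer $i\ge0$, and put $u=h^\alpha$. Let $\mathcal Q(f,u)$ be the set of closed cubes in the $h$-grid of $I$ that contain a point where $f\le u$. If $\ell:I\to[0,1]$ and $\sqrt\ell$ is 1-Lipschitz, then*
$$\sum_{Q\in\mathcal Q(f,u)}\max_Q\ell\le C\log^p(2/h)\,u^{2-1/\sigma}\left(1+\int_I\frac{\ell}{f+u}\right).$$

## 5 Discussion

In the model considered here, a positive validation ratio is unnecessary for the oracle property, and $\tau$ is the exact exponent to which the requirement can be lowered. For $\alpha>2$, this exponent is strictly larger than the one needed for root-$n$ estimation with an error-free region.

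We have not decided the oracle property when $m=n^{\tau+o(1)}$. For $\alpha>2$ and $p\ge2$, the construction behind Theorem 3 shows a loss by a constant factor, and we have not determined the size of the worst loss. Our estimators use the smoothness constants. We do not give an efficient algorithm for (5), and we report no numerical studies. Discrete covariates and growing $p$ are not covered.

## Supplementary Material

### Appendix A. Proof of Theorem 1

#### A1. Tools for the lower bounds

In all constructions $Z$ is uniform. We specify $\mu$ and the functions
$$a(z)=P(Y=0,Y^*=1\mid Z=z),\qquad b(z)=P(Y=1,Y^*=0\mid Z=z).$$
Then $\gamma_{01}=a/(1-\mu)$, $\gamma_{10}=b/\mu$ and $\mu^*=\mu+a-b$. Our functions $a,b$ will be nonnegative on a fixed neighborhood of $I$. Their $C^\alpha$ norms there will be $O(\kappa)+o(1)$, for a small constant $\kappa>0$. Multiplication by a fixed cutoff therefore places $\gamma_{01},\gamma_{10}$ in $\mathcal H$.

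The laws in each construction of this form share the same $\mu^*$. We may therefore condition on all pairs $(Z_i,Y_i^*)$. The remaining observations $E_i=1\{Y_i\ne Y_i^*\}$, $i\in\mathcal V$, are independent Bernoulli variables. Their means $r_i$ equal $a/\mu^*$ if $Y_i^*=1$ and $b/(1-\mu^*)$ otherwise.

For $0<r\le r+d\le1/2$, the Bernoulli Kullback–Leibler divergence satisfies
$$\mathrm{kl}(r+d,r)=\int_r^{r+d}\frac{r+d-y}{y(1-y)}\,dy\le\min\left\{\frac{d^2}{2r(1-r-d)},\ 2d\log\Big(1+\frac dr\Big)\right\}.\tag{7}$$
For example, take $a=\kappa$, $b=\kappa+t$ and $\mu=F(0)+t$. The divergence from the case $t=0$ is at most $Cmt^2$, which proves the claim at the start of Section 3.

Relative to reference means $r_i^\circ\in(0,1/2]$, a likelihood ratio has the form
$$\mathcal L_d=\prod_i(1+d_i\chi_i),\qquad \chi_i=\frac{E_i-r_i^\circ}{\{r_i^\circ(1-r_i^\circ)\}^{1/2}},\qquad d_i=\frac{r_i-r_i^\circ}{\{r_i^\circ(1-r_i^\circ)\}^{1/2}}.$$
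Products of distinct $\chi_i$ are orthonormal under the reference law. Consequently, the derivative of $\mathcal L_d$ in a direction $d''$ has squared $L^2$ norm at most $|d''|^2(1+|d|^2)\exp(|d|^2)$. Integration along a segment gives
$$\|\mathcal L_d-\mathcal L_{d'}\|_2^2\le|d-d'|^2\exp\{2\max(|d|^2,|d'|^2)\}.\tag{8}$$

Let $\varphi$ be a smooth $[0,1]$-valued function supported inside the unit cube, and let $\varphi_Q$ be its rescaling to a grid cube $Q$ of side $h$. With $\epsilon=h^\alpha$, we use perturbations of the form
$$g_\omega=\kappa\epsilon\Big\{1-\sum_Q(1-\omega_Q)\varphi_Q\Big\},\qquad \omega_Q\in[0,1].\tag{9}$$
They are nonnegative and have $C^\alpha$ norm $O(\kappa)$.

#### A2. Upper bound

Take $h$ as in Section 3.1, so that $mh^{p+\alpha}\asymp1$. Put $\pi_Q=P(Z\in Q,Y\ne Y^*)$. The cube $Q$ is retained with probability $(1-\pi_Q)^{m_1}$. Hence
$$E\sum_{Q\subset\hat A}\pi_Q=\sum_Q\pi_Q(1-\pi_Q)^{m_1}\le h^{-p}/m_1\le Ch^\alpha.\tag{10}$$

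At least $ch^{-p}$ cubes have a fraction at least $c$ of their volume in $\{e=0\}$. On such a cube, the Taylor polynomial of $e$ is $O(h^\alpha)$ on that fraction. The Remez inequality (Brudnyi and Ganzburg, 1973) bounds a polynomial of fixed degree on a cube by a constant times its supremum on any subset of fixed relative volume. Thus $e\le Ch^\alpha$ on the whole cube, and $\pi_Q\le C/m$.

Each of these cubes is retained with probability at least $c$. The retention indicators are negatively correlated, because $1-\pi_Q-\pi_{Q'}\le(1-\pi_Q)(1-\pi_{Q'})$. Chebyshev's inequality gives $|\hat A|\ge c$ with probability tending to one.

Thin slabs in $I$ have small volume, so $|\hat A|\ge c$ implies $E(1_{\hat A}XX^{\mathrm T}\mid\hat A)\succeq c\,\mathrm{Id}$. By the conditional law of large numbers, (4) is strongly convex on $\mathcal B$, with a fixed constant, with probability tending to one. Given $\hat A$, its gradient at the true $\beta$ has mean zero and second moment at most $C(n^{-1}+m^{-1}\sum_{Q\subset\hat A}\pi_Q)$. Together with (10), this gives
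$$|\check\beta-\beta|^2=O_p(n^{-1}+h^\alpha/m)=O_p(r_n^2).$$

#### A3. Lower bound

Put $t=cr_n$. If $n^{-1/2}$ is the larger term of $r_n$, take $e\equiv0$. The divergence between the two hypotheses is then at most $Cnt^2\le Cc^2$, which suffices.

Otherwise, retain the same $h$. Then $t^2\le Cc^2\epsilon/m$ and $t\le C\epsilon$. Choose $\varsigma>0$ with $(1/2-\varsigma)(1-\varsigma)^2>\rho$. In (9), sum over all grid cubes and let $\varphi=1$ on a set of volume $1-\varsigma$. Take independent $\omega_Q\in\{0,1\}$ with $P(\omega_Q=1)=\varsigma$.

Let $\psi(z_1)\in[0,1]$ be smooth, equal to zero for $z_1\le1/2-\varsigma$ and to one for $z_1\ge1/2+\varsigma$. Put $\Delta_t(z)=F\{t(1+x_j)\}-F(0)$, which is positive near $I$. Define
$$\begin{aligned}H_0:&\quad\mu=F(0),&a&=g_\omega+\psi\Delta_t,&b&=g_\omega;\\ H_1:&\quad\mu=F(0)+\Delta_t,&a&=g_\omega,&b&=g_\omega+(1-\psi)\Delta_t.\end{aligned}$$
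In both cases $\mu^*=F(0)+\psi\Delta_t$. Under either hypothesis, the law belongs to $\mathcal P_\rho$ with prior probability tending to one.

Use $H_0$ with $\omega\equiv1$ as the reference, so that $r_i^\circ\asymp\epsilon$. Suppose that $Q$ contains $N_Q$ validated subjects. For either value of $\omega_Q$, the coefficient vectors under the two hypotheses satisfy
$$|d|^2,\ |d'|^2\le CN_Q\epsilon,\qquad |d-d'|^2\le CN_Qt^2/\epsilon.$$
The $H_0$ mixture in $Q$ has likelihood ratio at least $\varsigma$. By (8) and convexity, the chi-squared divergence between the two mixtures in $Q$ is at most
$$C\varsigma^{-1}N_Q(t^2/\epsilon)\exp(CN_Q\epsilon).$$
The count $N_Q$ is binomial with mean $mh^p$, and $mh^p\epsilon\asymp1$. Therefore $E\{N_Q\exp(CN_Q\epsilon)\}\le Cmh^p$.

The cubes are conditionally independent. The total Kullback–Leibler divergence is thus at most $Cmt^2/\epsilon\le Cc^2$. For small $c$, Pinsker's inequality bounds the total variation distance by $1/4$, proving (ii). ∎

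### Appendix B. Proof of Proposition 1

Suppose first that $\alpha\le2$. Then $f\le Cu$ throughout every $Q\in\mathcal Q(f,u)$. This is immediate for $\alpha\le1$. For $1<\alpha\le2$, it follows from $h|\nabla f|\le f+Ch^\alpha$, which is obtained by moving a distance $h$ against the gradient and using $f\ge0$. Hence
$$\max_Q\ell\le2\min_Q\ell+Ch^2\le Cuh^{-p}\int_Q\frac{\ell}{f+u}+Ch^2.$$
Sum over at most $h^{-p}$ cubes, and use $h^2\le u$ and $uh^{-p}=u^{2-1/\sigma}$.

From now on $\alpha>2$ and $p\ge2$, so that $u^{2-1/\sigma}=h^{2-p}$. We may assume $h\le1/2$. Write $\lambda_r(\cdot)$ for the $r$th largest eigenvalue. We show that a thin sublevel set forces large Hessian eigenvalues, and that only a few cubes can have such eigenvalues.

#### B1. A volume bound

The following lemma combines sliding paraboloids (see Savin, 2007) with interpolation of monotone maps, as in McCann (1997).

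**Lemma 1.** *Let $P\ge0$ have a Lipschitz gradient on $\mathbb R^p$, be twice continuously differentiable off a closed null set, and satisfy $P(0)\le1$. Let $\mathbb B$ be the closed ball of radius $2p+3$ about zero. Suppose that $\Lambda_1\ge\dots\ge\Lambda_p\ge1$ and that, off the null set,*
$$\lambda_r(\nabla^2P)\le\max(\Lambda_r,|\nabla P|)\quad\text{on }\mathbb B,\qquad r=1,\dots,p.\tag{11}$$
*Then $|\{P\le2\}\cap\mathbb B|\ge c\prod_r\Lambda_r^{-1/2}$, where $c$ depends only on $p$.*

*Proof.* Put $P_0=P$ and $P_t(y)=\min_x\{P(x)+|x-y|^2/(2t)\}$ for $t>0$. Let $t_0=0$, $t_r=1/\Lambda_r$ for $1\le r\le p$, and $t_{p+1}=1$. Define
$$L_r=\{y:P_{t_r}(y)\le2,\ |y|\le1+2(p+1-r)\}.$$
The set $L_{p+1}$ is the unit ball. We claim that
$$|L_r|\ge3^{-p}(t_r/t_{r+1})^{r/2}|L_{r+1}|,\qquad r=0,\dots,p,\tag{12}$$
with $0^0=1$. Multiplying these inequalities proves the lemma.

If $t_r=t_{r+1}$, the claim is trivial. Otherwise put $t=t_{r+1}$, $t'=(t_rt)^{1/2}<t$ and $T_a(x)=x+a\nabla P(x)$. Let $\Gamma$ be the compact set of minimizers in the definition of $P_t(y)$, as $y$ ranges over $L_{r+1}$. Then $T_t(\Gamma)=L_{r+1}$. On $\Gamma$,
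$$P+t|\nabla P|^2/2\le2,\qquad t|\nabla P|\le2,\qquad \mathrm{Id}+t\nabla^2P\succeq0,$$
the last off the null set. In particular, $\Gamma\subset\mathbb B$.

Adding the minimality inequalities for two points of $\Gamma$ gives $\langle x-x',T_tx-T_tx'\rangle\ge0$. Since $T_{t'}=(1-t'/t)\mathrm{id}+(t'/t)T_t$, the map $T_{t'}$ is injective on $\Gamma$. Moreover,
$$P_{t_r}(T_{t'}x)\le P(x)+t|\nabla P(x)|^2/2\le2,\qquad |T_{t'}x-T_tx|\le2.$$
Thus $T_{t'}(\Gamma)\subset L_r$. The area formula now yields
$$|L_{r+1}|\le\int_\Gamma\det(\mathrm{Id}+t\nabla^2P),\qquad |L_r|\ge\int_\Gamma\det(\mathrm{Id}+t'\nabla^2P).$$
Every eigenvalue satisfies $1+t'\lambda_i\ge(t'/t)(1+t\lambda_i)\ge0$. For $i>r$, (11) gives $t\lambda_i\le2$, so also $1+t'\lambda_i\ge(1+t\lambda_i)/3$. Comparing the determinants proves (12). ∎

#### B2. A covering bound

To handle the boundary of $I$, put $\tilde f(z)=f(z)+\mathrm{dist}(z,I)^2$. Let $\mathcal N$ be the union of the hyperplanes $z_j=0$ and $z_j=1$. The added term is a quadratic polynomial on each component of the complement of $\mathcal N$.

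The next lemma follows the polynomial approximation method of Yomdin (1983). It uses the following theorem of Kurdyka and Parusiński (2006), in its version with parameters.

> A semialgebraic family of subsets of $\mathbb R^p$ can be partitioned into finitely many families such that, in every member, any two points are joined within that member by an arc of length at most $C(p)$ times their distance.

**Lemma 2.** *Let $0<\varrho\le H$ and $1\le r\le p$. Within any cube of side $H$, the set of $z\notin\mathcal N$ satisfying*
$$|\nabla\tilde f(z)|\le H^{\alpha-2}\varrho,\qquad \lambda_r(\nabla^2\tilde f(z))\ge H^{\alpha-2}/2$$
*can be covered by $C(H/\varrho)^{p-r}$ cubes of side $\varrho$.*

*Proof.* Fix a small constant $c_0$, to be chosen below. It suffices to treat one of a bounded number of open boxes that avoid $\mathcal N$ and have diameter at most $c_0H$. Let $z_0$ be its center, and put $V(y)=H^{1-\alpha}\nabla\tilde f(z_0+Hy)$. On the rescaled box, Taylor's theorem gives $V=\Pi+\mathcal E$, where $\Pi$ is a polynomial map of degree at most $k$ and $\|D\mathcal E\|\le Cc_0^{\alpha-2}$. No bound on the coefficients of $\Pi$ is needed.

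At each point to be covered, $|V|\le\varrho/H$ and the $r$th singular value of $D\Pi$ is at least $1/4$. Choose rows $\mathsf R$ and columns $\mathsf C$ giving an $r\times r$ minor of $D\Pi$ of largest absolute value. By Cramer's rule and maximality, the entries of $(D\Pi)_{\mathsf{RC}}^{-1}(D\Pi)_{\mathsf{RC}^c}$ are bounded by one. Also, the largest $j\times j$ minor is comparable to the product of the $j$ largest singular values, so $\|(D\Pi)_{\mathsf{RC}}^{-1}\|\le C$. Consequently the map
$$\Phi(y)=(\Pi_{\mathsf R}(y),y_{\mathsf C^c})$$
satisfies $\|(D\Phi)^{-1}\|<C_1$ at that point, where $C_1$ depends only on $p$.

For each choice of $\mathsf R,\mathsf C$, let $U$ be the open subset of the box on which this inequality holds. The graphs of $\Phi|_U$ form one semialgebraic family, indexed by the box and the coefficients of $\Pi$. The fibres of $\Phi|_U$ are discrete and semialgebraic, hence finite. Cylindrical decomposition therefore splits $U$ into the images of a bounded number of continuous inverse branches of $\Phi$. Refine the domains of these branches by the quoted theorem.

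By continuity, each branch agrees locally with a local inverse of $\Phi$, and so is locally $C_1$-Lipschitz. Following the arcs shows that it is $C_2$-Lipschitz on each refined domain, where $C_2=C(p)C_1$ does not depend on $c_0$. Two points to be covered that lie in the image of the same refined domain thus satisfy
$$|y-y'|\le C_2\{2\varrho/H+Cc_0^{\alpha-2}|y-y'|+|y_{\mathsf C^c}-y'_{\mathsf C^c}|\}.$$
Choose $c_0$ small enough to absorb the middle term. Grouping the points by a grid of side $\varrho/H$ in the $p-r$ coordinates $y_{\mathsf C^c}$ gives $C(H/\varrho)^{p-r}$ groups, each of diameter at most $C\varrho/H$. ∎

#### B3. Completion of the proof

For $Q\in\mathcal Q(f,u)$, choose $z_Q\in Q$ with $f(z_Q)\le u$, and put $P(y)=\tilde f(z_Q+hy)/u$. Let $\Lambda_r\ge1$ be the smallest power of two satisfying (11). These numbers are nonincreasing in $r$ and are at most $Ch^{2-\alpha}$. There are therefore at most $C\log^p(2/h)$ possible profiles $(\Lambda_1,\dots,\Lambda_p)$.

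Fix a profile, and put $H_r=h\Lambda_r^{1/(\alpha-2)}$ and $H_{p+1}=h$. Let $N_r$ be the least number of cubes of side $H_r$ needed to cover all the grid cubes with this profile. Since $H_1\le C$, we have $N_1\le CH_1^{-p}$. We next show that
$$N_{r+1}\le C(H_r/H_{r+1})^{p-r}N_r.\tag{13}$$

If $\Lambda_r=1$, then $H_r=H_{r+1}$ and there is nothing to prove. Otherwise, minimality gives a point of $\mathbb B$ at which $\lambda_r(\nabla^2P)>\max(\Lambda_r/2,|\nabla P|)$. By (11), $|\nabla P|\le\Lambda_r$ there. Hence each grid cube with this profile is within $Ch$ of a point outside $\mathcal N$ where
$$|\nabla\tilde f|\le H_r^{\alpha-2}h,\qquad \lambda_r(\nabla^2\tilde f)\ge H_r^{\alpha-2}/2.$$
These points lie in $CN_r$ cubes of side $H_r$. Lemma 2, with $H=H_r$ and $\varrho=H_{r+1}\ge h$, proves (13).

Iterating (13), the number of grid cubes with the given profile is at most
$$C\prod_{r=1}^pH_r^{-1}=Ch^{-p}\Big(\prod_r\Lambda_r\Big)^{-1/(\alpha-2)}.$$
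The cubes with $\prod_r\Lambda_r>h^{-2(\alpha-2)}$ therefore number at most $Ch^{2-p}\log^p(2/h)$. Their contribution has the required bound, since $\ell\le1$.

For each remaining cube, Lemma 1 supplies a set of volume at least $cuh^{p-2}$, within $Ch$ of $Q$, on which $\tilde f\le2u$. This set lies within $\sqrt{2u}<1$ of $I$. Reflect it into $I$ across the faces. The reflection is a piecewise isometry, is at most $3^p$-to-one, and moves points by at most $2\sqrt{2u}\le Ch$.

Because $f\ge0$ has a bounded Hessian on $\mathbb R^p$, we have $|\nabla f|^2\le Cf$, so $\sqrt f$ is Lipschitz. We obtain a set $G_Q\subset I$, within $Ch$ of $Q$, with $|G_Q|\ge cuh^{p-2}$ and $f\le Cu$ on $G_Q$. Thus
$$\max_Q\ell\le2\inf_{G_Q}\ell+Ch^2\le Ch^{2-p}\int_{G_Q}\frac{\ell}{f+u}+Ch^2.$$
The sets $G_Q$ have bounded overlap. Summation completes the proof. ∎

### Appendix C. Proof of Theorem 2

If $p=1$ and $\alpha>2$, we use Proposition 1 with smoothness two, which gives the same $\sigma$, and read $\alpha=2$ below. Only the Hölder bounds at that smoothness are then needed. The assumption on $m$ implies $m\delta^{1/\sigma}\ge m^c$.

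The convexity argument of Appendix A2 shows that the unthresholded pilot has error $O_p(m_0^{-1/2})$. Hence $P(\hat S=S)\to1$ and $|\tilde\beta-\beta|=O_p(m_0^{-1/2})$. We work on the event $\hat S=S$.

#### C1. Local accuracy of the pilot

**Lemma 3.** *With probability tending to one, the following holds for $(f,\gamma)=(\hat\gamma_{01},\gamma_{01})$ and $(\hat\gamma_{10},\gamma_{10})$. For all $\xi\in(0,1)$, $t\in(0,2]$ and axis-parallel cubes $Q\subset I$ of side at most $c(\xi t)^{1/\alpha}$,*
$$\big|\{z\in Q:\max(f,\gamma)\le t,\ |f-\gamma|\ge\xi t\}\big|\le\frac{C\lambda}{m_0\xi^2t}.$$

*Proof.* Consider $\gamma=\gamma_{01}$. The class $\mathcal A$ has finite VC dimension, so it picks out at most $m^C$ subsets of the pilot sample. By Bernstein's inequality, conditionally on the $(Z_i,Y_i)$, the true $\gamma$ satisfies (5) with $\lambda/2$ in place of $\lambda$, with probability tending to one. On that event $f$ also satisfies (5).

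Let $N_A$ count the pilot subjects with $Y_i=0$ and $Z_i\in A$. The VC inequality for relative deviations (Vapnik, 1998) gives, with probability tending to one,
$$cm_0|A|\le m_0P(Y=0,Z\in A)\le2N_A+\lambda\quad\text{for all }A\in\mathcal A.$$

On $Q$, the Taylor polynomials $P_f,P_\gamma$ approximate $f,\gamma$ within $\xi t/8$. The part of the set in the lemma where $f>\gamma$ is contained in
$$A=Q\cap\{P_f\le2t,\ P_f-P_\gamma\ge3\xi t/4\}\in\mathcal A.$$
On $A$, we have $\gamma+\xi t/2\le f\le3t$. Applying (5) to both functions yields
$$\xi tN_A/2\le2(3\lambda tN_A)^{1/2}+2\lambda.$$
Thus $N_A\le C\lambda/(\xi^2t)$, which gives the required bound on $|A|$. The part where $f<\gamma$ and the case of $\gamma_{10}$ are symmetric. ∎

#### C2. Accuracy of the weights

Write
$$w=e+\delta,\qquad \hat w=\hat e+\delta,\qquad \Delta=|\hat\gamma_{01}-\gamma_{01}|+|\hat\gamma_{10}-\gamma_{10}|,$$
where $\hat e=\hat\gamma_{01}+\hat\gamma_{10}$. Since $M\succeq c\,\mathrm{Id}$, the function $\ell(z)=c_1|M^{-1/2}x_S|^2$ satisfies the conditions of Proposition 1 for a fixed $c_1>0$. By (3), $\int\ell/w\le C$. We prove that
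$$R=\int_I\frac{\ell\Delta^2}{\hat w^2w}=o_p(1).\tag{14}$$

Work on the event of Lemma 3, and put $\xi=1/\log m$. The region $\{\Delta\le\xi w\}$ contributes at most $C\xi^2$ to $R$.

Partition its complement into sets $\mathcal D_u$, according to the smallest $u\in\{2^{-i\alpha}:i\ge0\}$ with $u\ge\min(w,\hat w,1)$. There are $O(\log m)$ such levels, and all satisfy $u\ge\delta$. The set $\mathcal D_u$ is covered by $\mathcal Q(e,u)\cup\mathcal Q(\hat e,u)$. On it, $\Delta\le w+\hat w$ gives $\Delta^2/(\hat w^2w)\le C\Delta/u^2$.

Subdivide $\mathcal D_u$ according to the power of two $t$ for which $t/2<\max(w,\hat w)\le t$. There $t\ge cu$ and $\Delta\le2t$. Also $\hat w\le w+\Delta\le2\Delta/\xi$, so $\Delta\ge\xi t/4$.

A grid cube $Q$ of side $u^{1/\alpha}$ splits into $C\xi^{-p/\alpha}$ cubes to which Lemma 3 applies with $\xi/8$. Summing over them and over the $O(\log m)$ values of $t$ gives
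$$\int_{Q\cap\mathcal D_u}\Delta\le(\log m)^C/m.$$
Proposition 1, applied to $e$ and to $\hat e$, now yields
$$R\le C\xi^2+\frac{(\log m)^C}{m\delta^{1/\sigma}}\left(1+\int\frac\ell w+\int\frac\ell{\hat w}\right).$$
By considering separately $\hat w\ge w/2$ and $\hat w<w/2$, we see that $1/\hat w\le2/w+4\Delta^2/(\hat w^2w)$. Therefore $R\le o(1)(1+R)$. Since $R$ is finite, (14) follows.

We record two further bounds. First, $w^2\le2\hat w^2+2\Delta^2$ gives $\int\ell w/\hat w^2=O_p(1)$. Second, retaining one cube in Proposition 1 for $e$, at the level determined by $w(z)$, gives
$$\sup_z\frac{\ell(z)}{mw(z)^2}\le\frac{(\log m)^C}{m\delta^{1/\sigma}}\to0.\tag{15}$$

Equations (1)–(3) imply $\hat v\asymp\hat w$ and
$$|\hat v-v|+|\hat q-q|\le C(\Delta+|\tilde\beta-\beta|w).$$
Moreover, $\tilde D$ is a scalar multiple of $D$, and the multiplier tends uniformly to one. Put $W=D/v$, and let $E_0$ denote expectation given the pilot sample. The preceding bounds give
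$$E_0\{|M^{-1/2}(\hat W-W)|^2w\}+E_0\{|M^{-1/2}\hat W|^2(\hat q-q)^2\}\le CR+o_p(1)\int\frac{\ell w}{\hat w^2}=o_p(1).\tag{16}$$

#### C3. Limiting distribution

For functions $G_1,G_2$ of one subject's data, the sum
$$\frac1{n'}\sum_{i\notin\mathcal V_0}G_{1i}+\frac1{m'}\sum_{i\in\mathcal V\setminus\mathcal V_0}G_{2i}$$
has mean $E(G_1+G_2)$ and covariance
$$\frac{\mathrm{Var}(G_1+G_2)}{n'}+\left(\frac1{m'}-\frac1{n'}\right)\mathrm{Var}(G_2).\tag{17}$$

Let $U$ be this sum with $G_1=W(q-\mu)$ and $G_2=W(Y-q)$. It is a sum of independent centered terms. Since $m'/m\to1$ and $n'/n\to1$, (17) shows that $m^{1/2}M^{-1/2}U$ has covariance tending to $\mathrm{Id}$. By (15), its summands tend uniformly to zero. Lindeberg's theorem gives $m^{1/2}M^{-1/2}U\xrightarrow{d}N(0,\mathrm{Id})$.

Let $\hat U$ be the same sum with $\hat W,\hat q$ in place of $W,q$, keeping the true $\mu$. For the difference $\hat U-U$,
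$$G_1+G_2=(\hat W-W)(Y-\mu),\qquad G_2=(\hat W-W)(Y-q)+\hat W(q-\hat q).$$
Its conditional mean is zero. Equations (16) and (17) give $m^{1/2}M^{-1/2}(\hat U-U)=o_p(1)$.

By (16) and the Cauchy–Schwarz inequality, $E_0(M^{-1/2}\hat MM^{-1/2})\to\mathrm{Id}$ in probability. The matrices being averaged are positive semidefinite and have norm at most $C/\delta$. Their average therefore has conditional variance $O_p\{1/(n\delta)\}=O_p(1/m)$. This proves the assertion about $\hat M$.

Finally, Taylor expansion in (6) gives
$$\hat M(\hat\beta_S-\beta_S)=\hat U+\frac1{n'}\sum_{i\notin\mathcal V_0}\hat W_i\varepsilon_i,\qquad \max_i|\varepsilon_i|=O_p(1/m_0).$$
By the Cauchy–Schwarz inequality and $\hat v\ge c\delta$, the last sum, multiplied by $m^{1/2}M^{-1/2}$, is $O_p\{(m\delta)^{-1/2}\log m\}$. This tends to zero because $\sigma<1$. Asymptotic normality follows. Since $J\succeq cm\,\mathrm{Id}$, the estimator is consistent, so the retained slopes remain nonzero with probability tending to one. ∎

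### Appendix D. Proof of Theorem 3

After redefining $\eta>0$, we have $\delta\le\bar\delta=m^{-\sigma-\eta}$. All laws below have constant mean $\theta=F(\beta_0)$. Put $\theta_0=F(0)$, $\hat\theta=F(\hat\beta_0)$ and $J_\theta=m\int1/v$. In the notation of Appendix A1, $v\le\delta+a+b$.

Suppose that the conclusion fails. The delta method and the normal tail bound then give, for every $y>0$,
$$\limsup_{n\to\infty}\ \sup_P\ P(J_\theta^{1/2}|\hat\theta-\theta|\ge y)\le\exp(-y^2/2),\tag{18}$$
where the supremum is over laws with uniform $Z$ and zero slopes. We derive a contradiction in each case. We use the elementary inequality
$$\mathrm{KL}(P_1,P_0)\ge P_1(A)\log\{1/P_0(A)\}-\log2.\tag{19}$$

#### D1. The case $\alpha\le2$

On $\mathcal P_{1/4}$ we have $J_\theta\ge n/4$, so (18) implies uniform root-$n$ consistency of the intercept. But $nr_n^2\ge m^{-\sigma}/\delta\to\infty$. This contradicts Theorem 1(ii) with $j=0$.

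#### D2. The case $\alpha>2$, $p=1$

Let $G=\kappa(z-1/2)^2$. Define $P_t$ by $\theta=\theta_0+t$, $a=0$ and $b=G+t$. Take $t=ym^{-2/3}$, with $y$ a large constant. By (7),
$$\mathrm{KL}(P_t,P_0)\le Cm\int t\log(1+t/G)\le Cy^{3/2}.$$
Under $P_0$, we have $J_\theta\ge cm\delta^{-1/2}$, so $t^2J_\theta\to\infty$. Under $P_t$, we have $t^2J_\theta\ge cy^{3/2}$ for large $n$.

For $A=\{\hat\theta>\theta_0+t/2\}$, (18) gives $P_0(A)\to0$. It also gives $P_t(A)\ge1/2$ eventually, if $y$ is large enough. This contradicts (19).

#### D3. The case $\alpha>2$, $p\ge2$

*Construction.* Choose $h$ so that $1/h$ is an odd integer and $\epsilon=h^\alpha\asymp m^{-\sigma-\eta/2}$. In (9), sum only over the $h^{2-p}$ grid cubes that meet $\{z_1=z_2=1/2\}$. Let $\varphi=1$ on the concentric cube of side $1/2$. Put
$$G=\kappa\{(z_1-1/2)^2+(z_2-1/2)^2\},\qquad \zeta=1/\log m.$$
Define $P_{t,\omega}$ by
$$\theta=\theta_0+t,\qquad a=\zeta G+g_\omega,\qquad b=G+g_\omega+t.$$
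The surrogate mean $\mu^*=\theta_0-(1-\zeta)G$ depends on neither $t$ nor $\omega$. In polar coordinates,
$$\Xi(u)=\iint_{[0,1]^2}\frac{dz_1\,dz_2}{G+u}=\frac\pi\kappa\log\frac1u+O(1)\qquad(u\to0).$$
Put $J_*=m\Xi(\epsilon)$.

We use priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999). For an integer $k_0\ge0$, let $\nu_0$ put mass $2^{-k_0}\binom{k_0+1}{i}$ at $i/(k_0+1)$ for even $i\in\{0,\dots,k_0+1\}$. Define $\nu_1$ in the same way for odd $i$. These probability measures have equal moments up to order $k_0$. The first has an atom at zero, and the second is supported on $[1/(k_0+1),1]$.

Write $\bar P_t^{\,j}$ for the mixture in which the $\omega_Q$ are independent with law $\nu_j$. Take $k_0=0$ when $p=2$. For $p\ge3$ it will be a large constant.

*The two null mixtures are indistinguishable.* Use $t=0$ and $\omega\equiv1$ as the reference. For a validated subject in $Q$, the likelihood coefficient is $(1-\omega_Q)d_i$, where
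$$d_i^2\le\frac{C\epsilon^2}{\zeta G(Z_i)+\kappa\epsilon}.$$
Since $\epsilon^2h^{p-2}=\epsilon^{1/\sigma}$,
$$E\sum_{i\in\mathcal V:\,Z_i\in Q}d_i^2\le Cm\epsilon^2h^{p-2}\zeta^{-1}\Xi(\epsilon)\le Cm^{-\eta/(2\sigma)}\log^2m=:\bar K.$$
Expand the two mixture likelihood ratios in $Q$ in products of the $\chi_i$. All terms of degree at most $k_0$ cancel. By orthonormality and independence of the subjects, the expected squared $L^2$ norm of the difference is at most $\sum_{l>k_0}\bar K^l/l!$. Total variation is subadditive over the cubes, so
$$\mathrm{TV}(\bar P_0^{\,0},\bar P_0^{\,1})\le Ch^{2-p}\bar K^{(k_0+1)/2}\to0.\tag{20}$$
The convergence is immediate for $p=2$, and holds for a sufficiently large fixed $k_0$ when $p\ge3$.

*The benchmark is more demanding under $\nu_0$.* At $t=0$, we have $v\le\bar\delta+(1+\zeta)G+2g_\omega$. For every $(z_3,\dots,z_p)$, the integral of $1/v$ over $(z_1,z_2)$ is therefore at least $(1-o(1))\Xi(\epsilon)$.

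Suppose that this slice meets the central half of a cube with $\omega_Q=0$. Then $g_\omega=0$ when $|z_1-1/2|,|z_2-1/2|\le h/4$. Elsewhere on the slice, $g_\omega/G\le16h^{\alpha-2}\to0$. The integral is then at least $(1-o(1))\Xi(\bar\delta)$, and
$$\frac{\Xi(\bar\delta)}{\Xi(\epsilon)}\to\frac{\sigma+\eta}{\sigma+\eta/2}>1.$$
With $\nu_0$-probability tending to one, such slices make up a fixed positive fraction of all slices. This is automatic for $p=2$ and follows from the law of large numbers for $p\ge3$. Hence there is a constant $c_*>0$ such that, with $\nu_0$-probability tending to one,
$$J_\theta\ge(1+c_*)J_*.\tag{21}$$

*The information is at most $(1+o(1))J_*$ under $\nu_1$.* Put $t=yJ_*^{-1/2}$. Under $\nu_1$, we have $G+g_\omega\ge G+c\epsilon$. Only the Bernoulli means of subjects with $Y_i^*=0$ change with $t$. By convexity and the first bound in (7),
$$\mathrm{KL}(\bar P_t^{\,1},\bar P_0^{\,1})\le\sup_\omega\frac{mt^2}{2}\int_I\frac{1+C(G+g_\omega+t)}{G+g_\omega}\le\frac{y^2}{2}+o(1),\tag{22}$$
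where the supremum is over the support of the prior. Also, under every $P_{t,\omega}$,
$$v\le\bar\delta+2G+2\kappa\epsilon+t.$$
Since $t\le m^{-1/2}$ eventually, $J_\theta\ge c'J_*$ for large $n$, with $c'>0$ independent of $y$.

*Contradiction.* We finish with the testing argument of Bahadur (1960). Choose $\xi\in(0,1)$ with $(1-\xi)^3(1+c_*)>1$, and let $A=\{\hat\theta>\theta_0+(1-\xi)t\}$. Equations (18), (20) and (21) give
$$\limsup_n\bar P_0^{\,1}(A)\le\exp\{-(1-\xi)^2(1+c_*)y^2/2\}.$$
For large $y$, (18) also gives
$$\liminf_n\bar P_t^{\,1}(A)\ge1-\exp(-c'\xi^2y^2/2)\ge1-\xi.$$
Substitution in (19) and (22) yields
$$y^2/2\ge(1-\xi)^3(1+c_*)y^2/2-\log2,$$
which is false for large $y$. ∎
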